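# A Short Proof of Structure Recovery for Time Varying Undirected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

When the covariance of a Gaussian vector changes smoothly over time, its graph at a given time can be estimated by kernel-weighted, $\ell_1$-penalized likelihood. Kolar and Xing (2011) showed that on the order of $d^3(\log p)^{3/2}$ observations suffice for model selection, where $p$ is the dimension and $d$ the maximum degree. We give a short, self-contained proof of their theorem. The estimation error satisfies an exact linear equation, whose coefficients are controlled by the optimality conditions. One orthogonal projection then determines both the support and the size of the error. No restricted likelihood problem, Taylor expansion of the inverse, or fixed point theorem is needed, and all constants are explicit.

## 1 Introduction

Gaussian graphical models describe a system of variables by a network. If $X\sim\mathcal N(0,\Sigma)$ has precision matrix $\Omega=\Sigma^{-1}=(\omega_{ab})$, then $\omega_{ab}=0$ exactly when $X_a$ and $X_b$ are independent given the other coordinates. Learning the network on $V=\{1,\dots,p\}$ therefore means locating the zeros of $\Omega$.

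In high dimensions the usual estimator is the $\ell_1$-penalized likelihood (Yuan and Lin, 2007; Banerjee et al., 2008). For i.i.d. data, Ravikumar et al. (2011) proved its model selection consistency by the primal-dual witness method. They solve a second likelihood problem restricted to the true support, bound the remainder in a series expansion of the matrix inverse, locate the restricted solution by Brouwer's theorem, and verify strict dual feasibility. Recent refinements and extensions keep this plan (Graczyk et al., 2025; Xie, 2026). Lee et al. (2015) locate the restricted solution by strong convexity instead, but they work in the Euclidean norm, which brings in the total number of edges in place of the degree.

Zhou et al. (2008) let the distribution change with time. Their model consists of independent observations

$$x^i\sim\mathcal N(0,\Sigma^{t_i}),\qquad t_i=i/n,\quad i=1,\dots,n,\tag{1}$$

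where $\Sigma^t=(\sigma^t_{ab})$ is positive definite and smooth in $t\in[0,1]$. The graph at time $t$ has edge set $E^t=\{(a,b):a\ne b,\ \omega^t_{ab}\ne0\}$, where $\Omega^t=(\Sigma^t)^{-1}$. The main theorem of Kolar and Xing (2011), their Theorem 1, shows that the penalized likelihood recovers this graph at a fixed time. Its proof imports the remainder bound and the fixed point lemma of Ravikumar et al.

Our contribution is a proof that needs neither. Let $W$ be the inverse of the estimate $\hat\Omega$. Then

$$\Sigma(\hat\Omega-\Omega)W=\Sigma-W,$$

and the optimality conditions make $W$ close to $\Sigma$ entrywise *before anything is known about the error $\hat\Omega-\Omega$*. We may thus hold $W$ fixed and treat the problem as a linear one.

The ingredients have precedents. The entrywise bound on $W$ is the dual constraint of Banerjee et al. (2008), and Cai et al. (2011) turn a similar constraint into an error bound for a different estimator. The linear equation for a difference of precision matrices, and its quadratic form, are used to estimate differential networks (Zhao et al., 2014; Yuan et al., 2015). Our last step is a form of the dual certificate argument for the Lasso (Fuchs, 2005; Wainwright, 2009). What we believe to be new is running that argument in the inner product defined by $\Sigma$ and the estimator's own inverse $W$.

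### 1.1 Notation

For $A\in\mathbb R^{p\times p}$, we write $A'$ for the transpose, $|A|$ for the determinant and $A^-$ for the off-diagonal part. The extreme eigenvalues of a symmetric matrix are $\varphi_{\min}$ and $\varphi_{\max}$. We use $\langle A,B\rangle=\operatorname{tr}A'B$ and the norms

$$\|A\|_1=\sum_{a,b}|A_{ab}|,\qquad \|A\|_\infty=\max_{a,b}|A_{ab}|,\qquad \|A\|_{\infty,\infty}=\max_a\sum_b|A_{ab}|.$$

They satisfy $\|AB\|_\infty\le\|A\|_{\infty,\infty}\|B\|_\infty$. For $T\subseteq V\times V$, the vector $A_T$ lists the entries of $A$ indexed by $T$, and $A$ is *supported on* $T$ if its other entries vanish. Throughout, $p\ge2$.

## 2 Penalized likelihood estimation

Fix $\tau\in[0,1]$. The estimator is

$$\hat\Omega^\tau=\operatorname*{argmin}_{\Theta\succ0}\Big\{\operatorname{tr}\Theta\hat\Sigma^\tau-\log|\Theta|+\lambda\|\Theta^-\|_1\Big\},\tag{2}$$

where, for a kernel $K$ and a bandwidth $h$,

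$$\hat\Sigma^\tau=\sum_i w_i\,x^i(x^i)',\qquad w_i=\frac{K((t_i-\tau)/h)}{\sum_jK((t_j-\tau)/h)}.\tag{3}$$

Its edge set is $\hat E^\tau=\{(a,b):a\neq b,\ \hat\omega^\tau_{ab}\ne0\}$.

Let $d\ge1$ bound the degrees in $E^\tau$. Let $S=E^\tau\cup\{(a,a):a\in V\}$, with complement $S^C$ in $V\times V$, and let $\mathcal I=\Sigma^\tau\otimes\Sigma^\tau$. We use the four assumptions of Kolar and Xing, with the conventions explained after the theorem. All constants in them except $\alpha$ are upper bounds, so we take these to be at least $1$.

**Assumption K.** The kernel is symmetric, vanishes outside $[-1,1]$, and satisfies $|K|\le M_K$. It is normalized so that the denominator in (3) is at least $nh/4$.

**Assumption C.** For $t\in\{t_1,\dots,t_n,\tau\}$, the eigenvalues of $\Sigma^t$ lie in $[1/\Lambda_{\max},\Lambda_{\max}]$ and $\|\Sigma^t\|_{\infty,\infty}\le M_\infty$.

**Assumption S.** Each function $t\mapsto\sigma^t_{ab}$ has derivative at most $M_\Sigma$ in absolute value.

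**Assumption F.** For some $\alpha\in(0,1]$,

$$\|\mathcal I_{S^CS}(\mathcal I_{SS})^{-1}\|_{\infty,\infty}\le1-\alpha,\qquad\|(\mathcal I_{SS})^{-1}\|_{\infty,\infty}\le M_{\mathcal I}.$$

The original assumptions also ask for unit variances at $\tau$ and bounded second derivatives. We need neither.

**Theorem 1.** *Let the sample follow model (1), and let **K**, **C**, **S** and **F** hold. Fix $c>0$, $H\ge1$ and*

$$L\ge L_0:=\frac{96M_K}{\alpha}\Big(HM_\Sigma+2\Lambda_{\max}\sqrt{2(c+2)H}\Big),$$

*and put $C=(16LM_\infty M_{\mathcal I}/\alpha)^3$. Suppose that*

$$H^{-1}n^{-1/3}\le h\le Hn^{-1/3},\qquad\lambda=Ln^{-1/3}\sqrt{\log p},\qquad n>Cd^3(\log p)^{3/2}.$$

*Then, with probability at least $1-2\exp(-c\log p)$, problem (2) has a unique solution, this solution satisfies $\|\hat\Omega^\tau-\Omega^\tau\|_\infty\le\frac32M_{\mathcal I}\lambda$, and*

$$\{(a,b):a\ne b,\ |\omega^\tau_{ab}|>\omega_{\min}\}\ \subseteq\ \hat E^\tau\ \subseteq\ E^\tau.\tag{4}$$

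*Here $\omega_{\min}=M_\omega n^{-1/3}\sqrt{\log p}$, with any $M_\omega\ge\frac32LM_{\mathcal I}$. On the same event, all entries exceeding $\omega_{\min}$ in absolute value get the correct sign. If every edge exceeds this threshold, the three sets in (4) coincide.*

For numerical values of $c$, $H$ and $L/L_0$, the constant $C$ depends only on $\Lambda_{\max},M_\infty,M_\Sigma,M_K,M_{\mathcal I}$ and $\alpha$. The sample size, threshold and error probability are thus those of Kolar and Xing. Our statement spells out four points on which their printed statement must be read together with their proof.

1. *Tuning parameters.* They write $h$ and $\lambda$ with $\mathcal O(\cdot)$. Their Lemma 11 and their event (27) require exact orders and a large enough constant in $\lambda$. Upper bounds alone would allow $\lambda=0$.

2. *Kernel normalization.* Their printed Assumption K allows $K\equiv0$, while the proof of their Lemma 10 takes the denominator in (3) to be $nh/2$. Our lower bound holds for their box kernel at every $\tau$ when $1/n\le h\le1$. For fixed $\tau$ and large $n$, it holds for every symmetric Riemann integrable kernel on $[-1,1]$ with integral one. Negative values of $K$ are allowed.

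3. *The time point.* They state Assumption C and the degree bound on the grid, and use both at $\tau$ in their Lemma 12. We include $\tau$ explicitly. We also take $d\ge1$, so that the sample size condition is not vacuous.

4. *Small entries.* Their display has equality in place of the first inclusion in (4). What their Proposition 2 and their explanation of the theorem assert is (4), and equality can fail when an edge lies at or below the threshold. To see this, let $\Sigma^t$ be the identity except for $\sigma_{12}=\sigma_{21}=\rho\in(0,\frac12]$. The assumptions hold with $d=\alpha=1$, $\Lambda_{\max}=M_\infty=2$ and $M_{\mathcal I}=4$. Given $M_\omega>6L$ and large $n$, choose $\rho$ so that $|\omega_{12}|=\rho/(1-\rho^2)=\omega_{\min}$. The left side of (4) is then empty, but the error bound gives $(1,2)\in\hat E^\tau$ with high probability.

### 2.1 Proof of Theorem 1

The proof consists of a deterministic proposition and a routine tail bound. We drop the superscript $\tau$. Since $d+1\le2d$, the sample size condition gives

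$$(d+1)M_\infty M_{\mathcal I}\,\lambda\le\alpha/8.\tag{5}$$

We first write Assumption **F** in matrix form. The matrix $\mathcal I$ represents the map $U\mapsto\Sigma U\Sigma$ on $\mathbb R^{p\times p}$. If $U$ is supported on $S$, symmetric or not, then $U_S=(\mathcal I_{SS})^{-1}(\Sigma U\Sigma)_S$ and $(\Sigma U\Sigma)_{S^C}=\mathcal I_{S^CS}U_S$. Hence

$$\|U\|_\infty\le M_{\mathcal I}\|(\Sigma U\Sigma)_S\|_\infty,\qquad\|(\Sigma U\Sigma)_{S^C}\|_\infty\le(1-\alpha)\|(\Sigma U\Sigma)_S\|_\infty.\tag{6}$$

Such a $U$ has at most $d+1$ nonzero entries per row, so also $\|U\|_{\infty,\infty}\le(d+1)\|U\|_\infty$.

The data enter only through the event

$$\mathcal A=\big\{\|\hat\Sigma-\Sigma\|_\infty\le\alpha\lambda/4\big\}.$$

**Proposition 2.** *Suppose that **F** holds, that $\|\Sigma\|_{\infty,\infty}\le M_\infty$, and that $\lambda>0$ satisfies (5). On $\mathcal A$, problem (2) has a unique solution $\hat\Omega$. It is supported on $S$, and $\|\hat\Omega-\Omega\|_\infty\le\frac32M_{\mathcal I}\lambda$.*

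*Proof.* **Existence.** Taking $U=\Omega$ in (6) gives $\varphi_{\max}(\Omega)\le\|\Omega\|_{\infty,\infty}\le(d+1)M_{\mathcal I}M_\infty$, so $\varphi_{\min}(\Sigma)\ge8\lambda$ by (5). Since $\|\hat\Sigma-\Sigma\|_\infty\le\lambda$, the objective in (2) is at least

$$\operatorname{tr}\Theta\Sigma-\lambda\operatorname{tr}\Theta-\log|\Theta|\ \ge\ 7\lambda\operatorname{tr}\Theta-\log|\Theta|.$$

It therefore has compact sublevel sets in the positive definite cone. Being strictly convex, it has exactly one minimizer.

**Optimality.** Put $W=\hat\Omega^{-1}$, $D=\Sigma-W$ and $\Delta=\hat\Omega-\Omega$, so that

$$\Sigma\Delta W=D.\tag{7}$$

The subgradient condition for (2) is $W=\hat\Sigma+\lambda Z$, where $\|Z\|_\infty\le1$ and $\hat\omega_{ab}Z_{ab}=|\hat\omega_{ab}|$ for $a\neq b$. Thus $D=(\Sigma-\hat\Sigma)-\lambda Z$, and on $\mathcal A$,

$$\|D\|_\infty\le\Big(1+\frac\alpha4\Big)\lambda,\qquad\hat\omega_{ab}D_{ab}\le-\Big(1-\frac\alpha4\Big)\lambda|\hat\omega_{ab}|\quad(a\ne b).\tag{8}$$

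**Projection.** Since $\Sigma$ and $W$ are positive definite,

$$\langle A,B\rangle_*:=\langle A,\Sigma BW\rangle=\langle\Sigma^{1/2}AW^{1/2},\,\Sigma^{1/2}BW^{1/2}\rangle$$

is an inner product on $\mathbb R^{p\times p}$. In this inner product, let $U$ be the orthogonal projection of $\Delta$ onto the matrices supported on $S$. By (7), orthogonality means that

$$(\Sigma UW)_S=D_S.\tag{9}$$

We bound $U$, and then show that $\Delta=U$.

Let $m=\|(\Sigma U\Sigma)_S\|_\infty$ and $R=\Sigma UD$, so that $\Sigma U\Sigma=\Sigma UW+R$. By (9), $m\le\|D\|_\infty+\|R\|_\infty$. By (6), (8) and (5),

$$\|R\|_\infty\le\|\Sigma\|_{\infty,\infty}\|U\|_{\infty,\infty}\|D\|_\infty\le M_\infty\cdot(d+1)M_{\mathcal I}m\cdot\frac54\lambda\le\frac\alpha6\,m.$$

Hence $m\le\frac54\lambda+\frac16m$, that is, $m\le\frac32\lambda$. Substituting back gives $\|R\|_\infty\le\alpha\lambda/4$, and then $m\le(1+\alpha/2)\lambda$. The second inequality in (6) now yields

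$$\|(\Sigma UW)_{S^C}\|_\infty\le(1-\alpha)\Big(1+\frac\alpha2\Big)\lambda+\frac{\alpha\lambda}4\le\Big(1-\frac\alpha4\Big)\lambda.\tag{10}$$

**Conclusion.** The matrix $\Sigma(\Delta-U)W=D-\Sigma UW$ vanishes on $S$, and $\Delta-U$ agrees with $\hat\Omega$ on $S^C$. Therefore

$$\langle\Delta-U,\Delta-U\rangle_*=\sum_{(a,b)\in S^C}\hat\omega_{ab}\big(D_{ab}-(\Sigma UW)_{ab}\big)\le0,$$

because each term is nonpositive by (8) and (10). So $\Delta=U$. Thus $\hat\Omega=\Omega+U$ is supported on $S$, and $\|\Delta\|_\infty\le M_{\mathcal I}m\le\frac32M_{\mathcal I}\lambda$. $\square$

It remains to bound the probability of $\mathcal A$. This is a standard bias and Chernoff calculation, given in full in the supplementary material.

**Proposition 3.** *In the setting of Theorem 1, $\mathbb P[\mathcal A]\ge1-2\exp(-c\log p)$.*

On $\mathcal A$, Proposition 2 gives $\hat E^\tau\subseteq E^\tau$ and $\|\hat\Omega-\Omega\|_\infty\le\frac32M_{\mathcal I}\lambda\le\omega_{\min}$. Every entry with $|\omega_{ab}|>\omega_{\min}$ is then estimated as nonzero and with the correct sign. Together with Proposition 3, this proves Theorem 1. $\square$

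## 3 Discussion

The witness method studies the likelihood problem restricted to $S$. The optimality conditions of that problem control the inverse of its solution only on $S$. The other entries are reached through an expansion whose remainder is quadratic in the unknown error, and a fixed point argument is used to show that this error is small.

The unrestricted problem controls every entry of $W$ at once. The corresponding term in our proof, $R=\Sigma UD$, is then linear in the unknown $U$, with a factor $D$ already known to be small. The fixed point argument is replaced by the inequality $m\le\frac54\lambda+\frac16m$. The auxiliary matrix $U$ is a projection, so it exists automatically, and we never need to check that $\Omega+U$ is positive definite or even symmetric.

The shorter argument also has a milder dependence on the model constants. The lemmas of Ravikumar et al. (2011) need $dM_\infty^3M_{\mathcal I}^2\lambda$ to be small, whereas (5) involves only $dM_\infty M_{\mathcal I}\lambda$. Proposition 2 holds for any symmetric input $\hat\Sigma$, so it also applies to i.i.d. or dependent data whenever an entrywise deviation bound is available.

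We have not considered the weaker irrepresentability condition or the general penalties of Graczyk et al. (2025). Nor have we revisited the second result of Kolar and Xing, which concerns a different estimator, neighborhood selection.

## Supplementary material

### Proof of Proposition 3

Put $M_w=12M_K$, $v=M_w^2/(nh)$ and $r=\sqrt{2(c+2)\,v\log p}$. The bounds on $h$, together with $2\sqrt{\log p}\ge1$ and $L\ge L_0$, give

$$M_wM_\Sigma h+4\Lambda_{\max}r\le2M_w\Big(HM_\Sigma+2\Lambda_{\max}\sqrt{2(c+2)H}\Big)\frac{\sqrt{\log p}}{n^{1/3}}\le\frac{\alpha\lambda}4.\tag{11}$$

By (5), $\lambda\le1$. So $r\le1$, which in turn forces $v\le1$ and $nh\ge1$.

**Weights.** The weights sum to one and vanish unless $|t_i-\tau|\le h$. At most $2nh+1\le3nh$ of them are nonzero, and $|w_i|\le4M_K/(nh)$ by Assumption **K**. Hence

$$\sum_i|w_i|\le M_w,\qquad\max_i|w_i|\le v,\qquad\sum_iw_i^2\le v.$$

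**Bias.** Fix $(a,b)$. By Assumption **S**,

$$|\mathbb E\hat\sigma^\tau_{ab}-\sigma^\tau_{ab}|\le\sum_i|w_i|\,|\sigma^{t_i}_{ab}-\sigma^\tau_{ab}|\le M_wM_\Sigma h.\tag{12}$$

**Deviation.** Let $Y_i=x^i_ax^i_b/(4\Lambda_{\max})$. Each coordinate of $x^i$ has variance at most $\Lambda_{\max}$, and $\mathbb Ee^{g^2/4}=\sqrt2$ for a standard normal $g$. So $|xy|\le(x^2+y^2)/2$ and convexity give

$$\mathbb Ee^{|Y_i|}\le\tfrac12\mathbb Ee^{(x^i_a)^2/(4\Lambda_{\max})}+\tfrac12\mathbb Ee^{(x^i_b)^2/(4\Lambda_{\max})}\le\sqrt2<\tfrac32.$$

For $|u|\le1$, the exponential series gives $e^{uy}\le1+uy+u^2(e^{|y|}-1)$. Thus $\mathbb Ee^{uY_i}\le1+u\,\mathbb EY_i+u^2/2$, and

$$\mathbb Ee^{u(Y_i-\mathbb EY_i)}\le e^{u^2/2}.$$

Apply this with $u=\pm rw_i/v$, which lies in $[-1,1]$. By independence and Markov's inequality,

$$\mathbb P\Big[\Big|\sum_iw_i(Y_i-\mathbb EY_i)\Big|>r\Big]\le2\exp\Big(-\frac{r^2}v+\frac{r^2}{2v^2}\sum_iw_i^2\Big)\le2e^{-r^2/(2v)}=2p^{-c-2}.$$

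A union bound over the $p^2$ entries shows that $\|\hat\Sigma^\tau-\mathbb E\hat\Sigma^\tau\|_\infty\le4\Lambda_{\max}r$ with probability at least $1-2p^{-c}$. By (11) and (12), this event is contained in $\mathcal A$. $\square$
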